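# The Price of Sinking under Asymmetric Affine Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perakis bounded the price of anarchy for affine, non-separable costs by a function of the degree of asymmetry $c^2$ alone. We ask what $c^2$ guarantees when users are not at equilibrium but take turns responding to one another. We consider positive definite affine costs with nonnegative coefficients, and let $N$ be the smaller of the number of players and the number of arcs. We show that the total cost is at most a constant times

$$N^{\frac{4}{\pi}\arccos\frac1c}$$

times the system optimum. This holds when players arrive one at a time, and in the long run when they revise in round robin or in uniformly random order. For every fixed $c>1$ the bound is tight up to a constant in the first two cases. In the third case, the price of sinking, it is tight for atomic players up to a factor of order $\log N$. Thus any asymmetry allows a polynomial loss of efficiency, although all equilibria of the same games are within a constant factor of the optimum.

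**Keywords:** Asymmetric Costs, Best-Response Dynamics, Price of Anarchy, Price of Sinking.

## 1 Introduction

Roughgarden and Tardos [16] proved that under separable affine costs a user-optimized flow costs at most $4/3$ times the system optimum. Chau and Sim [2] treated non-separable symmetric costs. Perakis [14] removed the symmetry assumption, since an arc is typically slowed more by the traffic ahead of it than by the traffic behind it. For $F(x)=Gx+b$, with $G$ positive definite and $b^tx\ge0$ on the feasible region, she used a measure of asymmetry $c^2\ge1$ due to Hammond [10]. She proved that the price of anarchy is at most $4/(4-c^2)$ if $c^2\le2$, and at most $c^2$ otherwise. Correa, Schulz and Stier-Moses [4] and Han, Sun and Ang [9] gave further bounds for non-separable costs. All of these results concern equilibria. Perakis's bound suggests that a little asymmetry does little harm, whatever the size of the network.

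Asymmetry also destroys the potential function, so users who respond to one another need not approach an equilibrium. The classical convergence theorems of Dafermos [5] for relaxation methods require limited asymmetry or weak interactions. Ghosh [6] proves that continuous-time best-response dynamics converge in strictly monotone games with bilinear interactions, and notes that taking turns can prevent convergence.

Goemans, Mirrokni and Vetta [7] introduced the *price of sinking* to measure the long-run cost of best responses in random order. They showed that it is bounded by a constant in weighted congestion games with separable polynomial costs of fixed degree. Constant bounds are also known for separable affine costs when users arrive one at a time. See Christodoulou, Mirrokni and Sidiropoulos [3] and Bilò et al. [1] for atomic players, and Harks and Végh [11] for nonatomic demands. Roughgarden's smoothness framework [15] extends equilibrium bounds to no-regret learning, but its results on best responses use a potential. Konda, Chandan and Marden [13] bound the price of sinking in games close to common interest.

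In this paper we ask whether the degree of asymmetry controls the efficiency of sequential play as it controls the efficiency of equilibria. To our knowledge this question has not been studied. We find that it does, but that it enters through the exponent. Throughout, costs are affine and positive definite with nonnegative coefficients. There are $m$ players and $n$ arcs, and

$$N=\min(m,n),\qquad \alpha=\frac2\pi\arccos\frac1c .$$

Our contributions are as follows.

1. We prove an **upper bound** of $O(N^{2\alpha})$, with an absolute constant, on the cost of sequential play relative to the system optimum. It covers one-time arrivals, round robin and random order. Each player may be atomic or may be a population of nonatomic users.

2. We show that for every fixed $c>1$ the bound is **tight up to a constant** for arrivals and for round robin, with either kind of player.

3. We determine the **exponent of the price of sinking** for atomic players. For fixed $c>1$ its worst-case value lies between constant multiples of $N^{2\alpha}/\log N$ and $N^{2\alpha}$. In the example, each player puts one unit of flow on a single arc, and the loss occurs from every initial state.

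4. We derive the upper bound from a **matrix inequality**. If a nonnegative $k\times k$ matrix has degree of asymmetry at most $c^2$, then its lower triangle, with the diagonal, carries at least a fraction $k^{-\alpha}/(e\pi)$ of the sum of its entries.

Both bounds rest on the classical fact that fractional integration of order $\beta$ has numerical range in a sector of half-angle $\beta\pi/2$ (see Kato [12] and Gohberg and Krein [8]). We use order $1-\alpha$ to prove the bound and order $\alpha$ to build the example.

Section 2 describes the model. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2 Sequential Play

### 2.1 The Model

The arc costs are $F(x)=Gx+b$ for $x\in R^n_+$. The entries of $G$ and $b$ are nonnegative, and $S=(G+G^t)/2$ is positive definite. We write $\|x\|_S^2=x^tSx=x^tGx$.

Player $i$ chooses a flow $w_i$ from a nonempty compact set $K_i\subset R^n_+$. The load is $x=\sum_iw_i$, player $i$ pays $F(x)^tw_i$, and the total cost is $Z(x)=F(x)^tx$. We fix a system optimum $x_s=\sum_iz_i$, with $z_i\in K_i$, and assume that $Z_s=Z(x_s)>0$.

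Suppose the other players contribute the load $y$. We consider two ways in which player $i$ may choose $w\in K_i$.

- **Best response.** The player is atomic, and $w$ minimizes $F(y+w)^tw$ over $K_i$. Ties may be broken by any rule that depends only on the history of play.
- **Wardrop response.** The player is a population, such as the travelers of one origin-destination pair. The set $K_i$ is convex, and
$$F(y+w)^t(v-w)\ge0\qquad\text{for all }v\in K_i .$$
This response is unique because $S$ is positive definite.

A profile in which every population plays its Wardrop response is a user-optimized solution in the sense of [14].

### 2.2 Three Orders of Play

Let $x(\tau)$ denote the load after $\tau$ responses.

- **Arrivals.** The network starts empty. Players $1,\dots,m$ enter in turn, and each responds once to those already present. We set $Z_{\rm arr}=Z(x(m))$.
- **Round robin.** Starting from some profile, the players respond in the order $1,\dots,m,1,\dots,m,\dots$. We set $Z_{\rm rr}=\limsup_T\frac1T\sum_{\tau\le T}Z(x(\tau))$.
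- **Random order.** Starting from some profile, at each step a player is drawn uniformly and independently, and responds. We set $Z_{\rm rand}=\limsup_T\frac1T\sum_{\tau\le T}E\,Z(x(\tau))$.

Consider a finite game with best responses, in which ties are broken by a rule that depends only on the current profile. The largest value of $Z_{\rm rand}/Z_s$ over initial profiles is then the price of sinking of [7].

## 3 A Bound for Nonnegative Affine Costs

### 3.1 Asymmetry as an Angle

**Definition 1** ([10], [14]) *The degree of asymmetry of $G$ is $\lambda_{\max}(S^{-1/2}G^tS^{-1}GS^{-1/2})$.*

Given $c\ge1$, put $\theta=\arccos(1/c)=\alpha\pi/2$, so that $0\le\alpha<1$. For $0\le\vartheta\le\pi/2$, let $\Sigma_\vartheta$ be the closed convex cone of complex numbers with argument in $[-\vartheta,\vartheta]$, including $0$. The following reformulation is standard.

**Lemma 1** *The degree of asymmetry of $G$ is at most $c^2$ if and only if $\xi^*G\xi\in\Sigma_\theta$ for every complex vector $\xi$.*

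**Proof:** Write $S^{-1/2}GS^{-1/2}=I+B$ with $B$ skew-symmetric. The degree of asymmetry is $\lambda_{\max}(I+B^tB)=1+\|B\|^2$. With $\eta=S^{1/2}\xi$ we have $\xi^*G\xi=\|\eta\|^2+\eta^*B\eta$. The last term is purely imaginary, and its largest modulus on unit vectors is $\|B\|$. Both conditions therefore say that $\|B\|\le\tan\theta$. □

For $0<\beta\le1$ write $(1-\zeta)^{-\beta}=\sum_{l\ge0}p_l(\beta)\zeta^l$. Then $p_0(\beta)=1$ and

$$\beta\,l^{\beta-1}\le p_l(\beta)=\prod_{j=1}^l\frac{j-1+\beta}{j}\le1\qquad(l\ge1). \tag{1}$$

For the lower bound, write $p_l(\beta)=\frac\beta l\prod_{j=1}^{l-1}(1+\beta/j)$ and use $1+\beta/j\ge(1+1/j)^\beta$.

The function $(1-\zeta)^{-\beta}$ maps the open unit disc into $\Sigma_{\beta\pi/2}$. The next lemma shows that damping it leaves enough room to subtract a Poisson kernel.

**Lemma 2** *Let $0<\beta\le1$, let $k\ge2$ be an integer, and let $r=1-1/k$. On the unit circle, the function*

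$$h_\beta(\zeta)=(1-r\zeta)^{-\beta}-\frac{k^{\beta-1}}{\pi}\cdot\frac{1-r^2}{|1-r\zeta|^2}$$

*takes values in $\Sigma_{\beta\pi/2}$. Its Fourier coefficients are*

$$\hat h_\beta(l)=p_l(\beta)\,r^l\,\mathbf 1_{\{l\ge0\}}-\frac{k^{\beta-1}}{\pi}\,r^{|l|}. \tag{2}$$

**Proof:** Formula (2) follows from the binomial series and the expansion of the Poisson kernel.

Let $d$ and $\phi$ be the modulus and argument of $1-r\zeta$. Then $d\ge d\cos\phi\ge1/k$. Put $\chi=\pi/2-|\phi|$. For $\lambda\ge0$, the number $(1-r\zeta)^{-\beta}-\lambda$ lies in $\Sigma_{\beta\pi/2}$ exactly when

$$\lambda\sin(\beta\pi/2)\le d^{-\beta}\sin(\beta\chi).$$

Concavity gives $\sin(\beta\chi)\ge\frac{2\chi}\pi\sin(\beta\pi/2)$. Moreover $\chi\ge\sin\chi=\cos\phi\ge1/(kd)$. Hence it suffices that $\lambda\le\frac2{\pi k}d^{-1-\beta}$. The term subtracted in $h_\beta$ satisfies this, because $1-r^2\le2/k$ and $k^{\beta-1}\le d^{1-\beta}$. □

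### 3.2 The Lower Triangle of a Nonnegative Matrix

**Lemma 3** *Let $H$ be a $k\times k$ matrix with nonnegative entries such that $\xi^*H\xi\in\Sigma_\theta$ for all complex $\xi$. Then*

$$\sum_{i,j}H_{ij}\le e\pi\,k^{\alpha}\sum_{i\ge j}H_{ij}.$$

**Proof:** We may assume $k\ge2$. For $|\zeta|=1$, the choice $\xi_j=\zeta^j$ shows that $\sum_{i,j}H_{ij}\zeta^{j-i}\in\Sigma_\theta$. By Lemma 2, $h_{1-\alpha}(\zeta)\in\Sigma_{\pi/2-\theta}$. The product of these two numbers therefore has nonnegative real part. Averaging it over the circle gives

$$\begin{aligned}
0&\le\sum_{i,j}H_{ij}\,\hat h_{1-\alpha}(i-j)\\
&\le\sum_{i\ge j}H_{ij}-\frac{k^{-\alpha}}{\pi}\,r^{k-1}\sum_{i,j}H_{ij}\qquad\text{(from (1), (2) and }H_{ij}\ge0).
\end{aligned}$$

Finally, $r^{k-1}\ge1/e$. □

In our application, the lower triangle is a cost that the players see when they move. The rest is imposed on them by later movers.

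**Lemma 4** *Suppose $G$ has degree of asymmetry at most $c^2$, and put $\Lambda=e\pi\min(m^\alpha,4n^\alpha)$. Let $w_1,\dots,w_m\in R^n_+$ and $y_j=w_1+\dots+w_j$. Then*

$$Z(y_m)\le\Lambda\sum_{j=1}^mF(y_j)^tw_j .$$

**Proof:** Put $x=y_m$. Since $b^tx=\sum_jb^tw_j\ge0$ and $\Lambda\ge1$, we may assume $b=0$. Lemma 3 applied to $H_{ij}=w_i^tGw_j$ gives the factor $e\pi m^\alpha$.

For the other factor, let $j(a)$ be the first index $j$ at which $y_j$ has at least $x_a/2$ on arc $a$. Then $\sum_{j\ge j(a)}(w_j)_a\ge x_a/2$. Number the arcs so that $j(a)$ is nondecreasing. If $a\ge a'$, then $(y_j)_{a'}\ge x_{a'}/2$ for all $j\ge j(a)$. Hence

$$\sum_jw_j^tGy_j=\sum_{a,a'}G_{aa'}\sum_j(w_j)_a(y_j)_{a'}\ge\frac14\sum_{a\ge a'}x_aG_{aa'}x_{a'}.$$

Now apply Lemma 3 to the $n\times n$ matrix with entries $x_aG_{aa'}x_{a'}$. □

### 3.3 The Bound

**Theorem 1** *Consider an instance of the model of Section 2.1 with degree of asymmetry at most $c^2$, and let $\Lambda=e\pi\min(m^\alpha,4n^\alpha)$. With best responses or with Wardrop responses, and for every initial profile,*

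$$\max\{Z_{\rm arr},\,Z_{\rm rr},\,Z_{\rm rand}\}\le81\,\Lambda^2Z_s=O(N^{2\alpha})\,Z_s .$$

**Proof:** For $v,w\in R^n_+$, nonnegativity of $G$ and Cauchy's inequality give

$$v^tGw\le2v^tSw\le2\|v\|_S\|w\|_S. \tag{3}$$

We first bound the cost $P=F(y+w)^tw$ of a player $i$ who has just responded with $w$ to the load $y$. A best response satisfies $P\le F(y)^tz_i+\|z_i\|_S^2$. A Wardrop response satisfies

$$\begin{aligned}
P&\le F(y)^tz_i+z_i^tGw\\
&\le F(y)^tz_i+2\|z_i\|_S^2+P/2\qquad\text{(from (3) and }\|w\|_S^2\le P).
\end{aligned}$$

In both cases

$$P\le\Phi_i(y):=2F(y)^tz_i+4\|z_i\|_S^2 .$$

Each $\Phi_i$ is nondecreasing in $y$. Since $\sum_i\|z_i\|_S^2\le\|x_s\|_S^2$, inequality (3) gives

$$\sum_i\Phi_i(x)\le4\sqrt{Z_s}\,\|x\|_S+4Z_s\qquad\text{for all }x\in R^n_+. \tag{4}$$

Let $P_\nu$ be the cost of the player who moves at step $\nu$, immediately after her move. Suppose that every player has moved by step $\tau$, and order the players by the times of their last moves. When the $j$-th of them last moved, the first $j-1$ already had their present flows. The load just after her move was thus at least the sum of the first $j$ present flows. Since $F$ is nondecreasing, Lemma 4 yields

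$$Z(x(\tau))\le\Lambda\sum_{\nu\le\tau}P_\nu\,\mathbf 1\{\text{the mover of step }\nu\text{ does not move in steps }\nu+1,\dots,\tau\}. \tag{5}$$

*Arrivals.* Every player responds to a load that is at most $x(m)$. By (4) and (5), the ratio $R=Z_{\rm arr}/Z_s$ satisfies $R\le4\Lambda\sqrt R+4\Lambda$.

*Round robin.* In steps $\tau-m+1,\dots,\tau$ each player responds once, to a load that is at most $x(\tau-m)+x(\tau)$. By (4) and (5),

$$Z(x(\tau))\le4\Lambda\sqrt{Z_s}\left(\sqrt{Z(x(\tau-m))}+\sqrt{Z(x(\tau))}\right)+4\Lambda Z_s .$$

The ratio $R=\limsup_\tau Z(x(\tau))/Z_s$ is finite by compactness. It satisfies $R\le8\Lambda\sqrt R+4\Lambda$.

*Random order.* The mover of step $\nu$ is uniform and responds to a load that is at most $x(\nu-1)$. By (4) and Jensen's inequality,

$$E\,P_\nu\le\frac4m\left(\sqrt{Z_s\,E\,Z(x(\nu-1))}+Z_s\right).$$

Given the history through step $\nu$, the indicator in (5) has mean $(1-1/m)^{\tau-\nu}$. The probability that some player has not moved by step $\tau$ tends to zero, and $Z$ is bounded. Therefore

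$$E\,Z(x(\tau))\le\Lambda\sum_{\nu\le\tau}(1-1/m)^{\tau-\nu}E\,P_\nu+o(1).$$

It follows that $R=\limsup_\tau E\,Z(x(\tau))/Z_s$ satisfies $R\le4\Lambda\sqrt R+4\Lambda$.

In all three cases $R\le8\Lambda\sqrt R+4\Lambda$, which implies $\sqrt R\le9\Lambda$. □

Three special cases show the range of the bound.

**(a) Symmetric and nearly symmetric costs:** If $c^2=1$, the bound is a constant. Since $\theta\le\sqrt{c^2-1}$, it remains a constant when $c^2-1=O(1/\log^2N)$.

**(b) The case $c^2=2$:** At the value where the bound of [14] changes form, $2\alpha=1$ and our bound is linear in $N$.

**(c) Arbitrary asymmetry:** Since $\alpha<1$, the bound is always $O(N^2)$.

**Remarks:**

1. Equilibria of the atomic game are efficient for every $c$. At a pure, mixed or coarse correlated equilibrium, no player gains by deviating to $z_i$. Summing over the players as in [15] and using (3) gives $EZ\le2\sqrt{Z_s\,EZ}+Z_s$. Hence $EZ\le(3+2\sqrt2)Z_s$.

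2. The charges $\frac12(G^t-G)x$, which may be negative on some arcs, raise zero net revenue at every load. They replace $G$ by $S$ and leave $Z$ unchanged. By case (a) they restore a constant bound. The polynomial loss in the next section is therefore caused by the way in which the total cost is divided among the players.

## 4 Tightness of the Bound

**Theorem 2** *There is an absolute constant $\varepsilon>0$ with the following property. Let $c>1$, and let $k$ be an integer with $\alpha^2k^\alpha\ge720$. There are two instances of the model of Section 2.1, each with $k+1$ players, $k+3$ arcs and degree of asymmetry at most $c^2$, as follows.*

*(i) In the first, each player puts one unit of flow on a single arc and uses best responses. For a suitable order and initial profile,*

$$\frac{Z_{\rm arr}}{Z_s}\ge\varepsilon\alpha^2k^{2\alpha},\qquad\frac{Z_{\rm rr}}{Z_s}\ge\varepsilon\alpha^2k^{2\alpha}. \tag{6}$$

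*For every initial profile and every tie-breaking rule,*

$$\frac{Z_{\rm rand}}{Z_s}\ge\frac{\varepsilon\alpha^2k^{2\alpha}}{\ln k}. \tag{7}$$

*(ii) In the second, each player is a population that splits one unit of flow between two arcs and uses Wardrop responses. For a suitable order and initial profile, (6) holds.*

### 4.1 The Example

There are $k$ *commuters* and one *gatekeeper*. Each commuter chooses either a *main arc* $0$ or one of the *side arcs* $1,\dots,k$. The gatekeeper chooses between two arcs, *open* and *shut*.

A side arc is slowed by the side arcs ahead of it and not by those behind it. When the gate is open, each commuter will therefore step just ahead of the previous one. This wave makes the main arc more expensive, which in turn justifies moves to ever more expensive side arcs. The gatekeeper reacts to the wave by shutting the gate. That clears the side arcs, and the process starts again.

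Put $r=1-1/k$ and

$$q_l=p_l(\alpha)\,r^l,\qquad\mu=\frac{k^{\alpha-1}}5,\qquad u=\alpha\sqrt{\mu/k},\qquad U=uk,\qquad\sigma_a=1+\frac{(a-1)u}8 .$$

The hypothesis on $k$ says that $U\ge12$. It implies $k\ge720$ and $\mu k\ge1$. By (1) and $r^{k-1}\ge1/e$,

$$1\ge q_l\ge\alpha\mu\ge u\qquad(0\le l<k). \tag{8}$$

Write $Y(x)=\sum_{j=1}^k\sigma_jx_j$. The arc costs are

$$\begin{aligned}
F_0(x)&=2+x_0/k+uY(x),\\
F_a(x)&=\sigma_a\Big(\sum_{j=a}^kq_{j-a}\,\sigma_jx_j+2Ux_{\rm shut}\Big),\qquad a=1,\dots,k,\\
F_{\rm open}(x)&=4k\,x_{\rm open}+2U\,Y(x),\\
F_{\rm shut}(x)&=4k\,x_{\rm shut}+1 .
\end{aligned}$$

All coefficients are nonnegative. In the *rest state*, the gate is open and all commuters use the main arc. Its total cost is $3k+4k$, so

$$Z_s\le7k. \tag{9}$$

### 4.2 The Degree of Asymmetry of the Example

**Lemma 5** *The matrix $G$ of these costs is positive definite and has degree of asymmetry at most $c^2$. Moreover, $Z(x)\ge\mu Y(x)^2$ for all $x\ge0$.*

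**Proof:** Define $k\times k$ matrices by $Q_{aj}=q_{j-a}\mathbf 1_{\{j\ge a\}}$ and $W_{aj}=r^{|j-a|}$. For a complex vector $\eta$, formula (2) shows that

$$\eta^*Q\eta-\frac{k^{\alpha-1}}\pi\,\eta^*W\eta$$

is the average of $h_\alpha(\zeta)\,|\sum_j\eta_j\zeta^{-j}|^2$ over the unit circle. By Lemma 2 it lies in $\Sigma_\theta$.

Let $\mathbf 1$ be the all-ones vector and $v=(1-r)\mathbf 1+r(e_1+e_k)$. Summing geometric series gives $Wv=(1+r)\mathbf 1$ and $v^tWv=(1+r)(1+2r)$. The matrix $W$ is positive definite, because the Poisson kernel is positive. Cauchy's inequality then gives

$$\eta^*W\eta\ge\frac{1+r}{1+2r}\,|\mathbf 1^t\eta|^2\ge\frac23\,|\mathbf 1^t\eta|^2 .$$

Since $2/(3\pi)>1/5$, we conclude that

$$A(\eta):=\eta^*Q\eta-\mu|\mathbf 1^t\eta|^2\in\Sigma_\theta,\qquad\text{and}\quad{\rm Re}\,A(\eta)>0\ \text{ if }\eta\ne0 . \tag{10}$$

Now let $\xi$ be a complex vector indexed by all the arcs. Put $\eta_j=\sigma_j\xi_j$ for $1\le j\le k$, and $Y=\mathbf 1^t\eta$. Then $\xi^*G\xi=A(\eta)+D+C$, where

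$$\begin{aligned}
D&=\mu|Y|^2+|\xi_0|^2/k+4k|\xi_{\rm open}|^2+4k|\xi_{\rm shut}|^2,\\
C&=u\,\bar\xi_0Y+2U\,\bar\xi_{\rm open}Y+2U\,\bar Y\xi_{\rm shut}.
\end{aligned}$$

For every complex $\omega$, the arithmetic-geometric mean inequality gives

$$u|\omega||Y|\le\alpha\Big(\frac{|\omega|^2}k+\frac\mu4|Y|^2\Big),\qquad2U|\omega||Y|\le\alpha\Big(4k|\omega|^2+\frac\mu4|Y|^2\Big).$$

Hence $|C|\le\alpha D\le D\sin\theta$, so $D+C\in\Sigma_\theta$. Together with (10), this shows that $\xi^*G\xi\in\Sigma_\theta$. Also ${\rm Re}\,\xi^*G\xi\ge{\rm Re}\,A(\eta)+(1-\alpha)D>0$ for $\xi\ne0$. Lemma 1 now gives the first claim.

For $x\ge0$ and $\eta_j=\sigma_jx_j$, we have $Z(x)\ge\eta^tQ\eta\ge\mu Y(x)^2$ by (10). □

### 4.3 The Responses

The gatekeeper compares $4k+2UY$ with $4k+1$. If some side arc is occupied, then $Y\ge1$. So she opens the gate if all side arcs are empty, and shuts it otherwise.

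In the next two lemmas, $y$ is the load of all players other than one commuter.

**Lemma 6** *If the gate is shut, then $F_0(y+e_0)<F_a(y)$ for every side arc $a$. In particular, the commuter's unique best response is the main arc.*

**Proof:** The side arcs carry at most $k$ units in total, so $u\sum_{j<a}\sigma_jy_j\le U\sigma_a$. By (8) and $\sigma_a\ge1$,

$$F_a(y)\ge u\sum_{j\ge a}\sigma_jy_j+2U\sigma_a\ge uY(y)+U>uY(y)+3\ge F_0(y+e_0).\qquad\square$$

For $1\le f\le k$, call a set $O\subseteq\{1,\dots,f-1\}$ *dense behind $f$* if

$$|O\cap\{a,\dots,f-1\}|\ge\frac{f-a}2\qquad\text{for all }1\le a<f .$$

**Lemma 7** *Suppose the gate is open. Suppose the side arcs used by the other commuters carry one unit each and form a set $O$ that is dense behind $f$. Then the commuter's unique best response is arc $f$, and $F_f(y+e_f)<F_0(y)$. After her move,*

$$Y\ge\frac{uf^2}{32},\qquad Z\ge\frac{\alpha^2}{160^2}\Big(\frac fk\Big)^4k^{1+2\alpha}. \tag{11}$$

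**Proof:** The numbers $\sigma_j$ are positive and increasing, so summation by parts and density give

$$\sum_{j\in O,\ j\ge a}\sigma_j\ge\frac12\sum_{j=a}^{f-1}\sigma_j\qquad(1\le a<f). \tag{12}$$

We also have $\sigma_{j+1}^2-\sigma_j^2=\frac u8(2\sigma_j+\frac u8)<\frac u2\sigma_j$. Summing this and using (12), we obtain

$$\sigma_a^2+u\sum_{j\in O,\ j\ge a}\sigma_j>\sigma_f^2\qquad(1\le a<f). \tag{13}$$

On arc $f$ the commuter pays $\sigma_f^2$. Every other choice costs more:

- On a side arc $a>f$ she pays $\sigma_a^2>\sigma_f^2$.
- On a side arc $a<f$ she pays, by (8), at least the left side of (13).
- On the main arc she pays at least $F_0(y)\ge2+uY(y)>\sigma_f^2$. The last inequality is clear for $f=1$, and follows from (13) with $a=1$ otherwise.

After the move, (12) and $\sigma_j\ge ju/8$ give $Y\ge\frac12\sum_{j\le f}\sigma_j\ge uf^2/32$. The bound on $Z$ follows from Lemma 5, since $\mu u^2=\alpha^2k^{2\alpha-3}/25$. □

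### 4.4 Arrivals and Round Robin

**Proof of (6) in Theorem 2(i):** Let the gatekeeper move first, followed by commuters $1,\dots,k$.

Under arrivals, the gatekeeper opens the gate. By Lemma 7 and induction, commuter $f$ then takes arc $f$. The bound follows from (9) and from (11) with $f=k$.

Under round robin, start from the rest state. The first round produces the same wave. In the second round the gatekeeper shuts the gate, and by Lemma 6 all commuters return to the main arc. She then opens it again, so the play has period $2(k+1)$. In each period, at least $k/2$ steps satisfy (11) with $f\ge k/2$. Together with (9), this gives the bound. □

**Proof of Theorem 2(ii):** Let commuter $f$ be a unit population that splits between arcs $0$ and $f$. Let the gatekeeper be a unit population that splits between her two arcs. Change the constant term of $F_{\rm shut}$ from $1$ to $4k$. Lemma 5 and (9) remain valid. Since Wardrop responses are unique, it suffices to check that each move above is one.

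- If $Y=0$ and the gate is fully open, then $F_{\rm open}=4k=F_{\rm shut}$.
- If the wave is complete and the gate is fully shut, then (11) gives $F_{\rm open}=2UY\ge U^2k/16>8k=F_{\rm shut}$.
- When population $f$ joins the wave, Lemma 7 gives $F_f(y+e_f)<F_0(y)\le F_0(y+e_f)$.
- When it returns to the main arc, Lemma 6 gives $F_0(y+e_0)<F_f(y)\le F_f(y+e_0)$.

In each case the population uses only a cheapest available arc. The loads are therefore the same as before, and (6) follows. □

**Remark:** Under arrivals the gatekeeper can be deleted. The atomic instance then has identical players on parallel arcs, so the loss occurs for every order of arrival.

### 4.5 Random Order

Under random order, a commuter may be drawn again during a wave. She then leaves a hole behind the front. We show that with constant probability the occupied arcs remain dense for a constant fraction of $k$ steps.

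**Proof of (7):** Recall that $m=k+1$. Put $\ell=\lfloor k/64\rfloor$, so that $\ell\ge k/128$.

*Step 1: reaching the rest state.* Start from any profile and wait until the gatekeeper is drawn. If the side arcs are empty, the rest state results. Otherwise she shuts the gate. It stays shut until she is drawn at a moment when the side arcs are empty, and that move produces the rest state. While the gate is shut, every commuter who is drawn chooses the main arc, by Lemma 6.

The rest state is thus reached, at the latest, once the draws have produced the gatekeeper, then every commuter, and then the gatekeeper again. By the coupon collector bound, this takes at most $m(3+\ln k)$ steps in expectation. By Markov's inequality, the rest state is reached within $L=\lceil2m(3+\ln k)\rceil$ steps with probability at least $1/2$.

*Step 2: a good sequence of draws.* Call a sequence of $\ell$ draws *good* if it does not contain the gatekeeper and if, for every $l$, each window of $l$ consecutive draws contains more than $l/2$ distinct players.

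A window of length $1$ always has this property. A window of length $l\ge2$ fails only if at least $l/2$ of its draws repeat an earlier draw of the window. Given the past, each draw is a repeat with probability at most $l/m$. Since $4l/m\le1/16$, the window fails with probability at most

$$2^l(l/m)^{l/2}=(4l/m)^{l/2}\le\frac{4l}m\,4^{-(l-2)}.$$

There are at most $\ell$ windows of each length. Hence the sequence fails to be good with probability at most

$$\frac\ell m+\frac{4\ell}m\sum_{l\ge2}l\,4^{-(l-2)}\le\frac1{64}\Big(1+4\cdot\frac{28}9\Big)<\frac12 .$$

*Step 3: the wave.* Suppose a good sequence follows the rest state. We claim that the commuter in the $f$-th draw moves to arc $f$, for every $f\le\ell$.

Assume this for the earlier draws. At draw $f$, a side arc $j<f$ is occupied by another commuter exactly when the commuter of draw $j$ does not appear in draws $j+1,\dots,f$. The number of such arcs in $\{a,\dots,f-1\}$ is therefore one less than the number of distinct players in draws $a,\dots,f$. There are at least $(f-a+2)/2$ distinct players in these draws, so the occupied set is dense behind $f$. Lemma 7 proves the claim.

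In particular, at least $\ell/2$ of these steps satisfy (11) with $f\ge\ell/2\ge k/256$.

*Step 4: averaging.* Divide time into blocks of $L+\ell$ steps. The draws that follow the first visit to the rest state in a block are independent of the past. So, whatever the history before a block, it contains such a wave with probability at least $1/4$. Hence

$$Z_{\rm rand}\ge\frac14\cdot\frac{\ell/2}{L+\ell}\cdot\frac{\alpha^2k^{1+2\alpha}}{160^2\cdot256^4}.$$

Since $\ell\ge k/128$ and $L+\ell=O(k\ln k)$, inequality (9) gives (7). □

Theorems 1 and 2 together give the following.

**Corollary 1** *Fix $c>1$. Among finite games of the model of Section 2.1 with degree of asymmetry at most $c^2$ and $\min(m,n)\le N$, the supremum of the price of sinking is*

$$N^{\frac4\pi\arccos\frac1c+o(1)}\qquad(N\to\infty).$$

*In each of these games, every coarse correlated equilibrium has expected cost at most $(3+2\sqrt2)Z_s$.*

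## 5 Conclusions

For nonnegative affine costs, the degree of asymmetry that bounds the inefficiency of equilibria in [14] also determines the exponent in the worst-case inefficiency of sequential play. We have not optimized the constants, and the example needs a very large $k$ when $c$ is close to $1$.

Three questions remain open. First, our bounds on the price of sinking differ by a factor of order $\log N$. Second, for Wardrop responses in random order we have proved only the upper bound. Third, our argument uses a single matrix $G$. We do not know whether the exponent stays the same for nonlinear costs with the Jacobian similarity property of [14].
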